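# Time-Uniform Privacy of (Fractional) Langevin Dynamics and Reversible MCMC without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the privacy of one iterate of a Markov process that targets a Gibbs posterior but may be far from convergence. For a loss with values in $[0,1]$, $n$ records and inverse temperature $\beta$, an exact posterior sample is $2\beta/n$-differentially private. For Langevin dynamics with a non-convex loss, the known guarantees that vanish with $n$ either grow with time or contain a constant that is exponential in $\beta$. We show that (a) Langevin dynamics started from the prior satisfies Gaussian differential privacy with parameter $30\beta\sqrt{1+\beta}/n$ at every time, and (b) the order $\beta^{3/2}/n$ is optimal, already in dimension one. The bound does not involve the dimension, any derivative of the loss, or any Poincaré or log-Sobolev constant. It follows from a perturbation theorem for lazy reversible Markov chains, which also covers Metropolis–Hastings, Gibbs sampling and a reversible $\alpha$-stable Langevin dynamics. These implementations of the exponential mechanism are therefore private whether or not they have mixed.

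## 1 Introduction

Sampling from a Gibbs posterior $\pi_S\propto e^{-\beta L_S}\nu$, where $L_S$ is an empirical risk and $\nu$ a prior, is a basic tool of private learning [24, 33]. The sample is usually produced by Langevin dynamics or another Markov chain Monte Carlo (MCMC) method. For non-convex losses, convergence can take exponentially long and can rarely be certified. Privacy must hold for every dataset, so it is not enough that the chain mixes on the data at hand.

Two regimes are well understood. At short times, composition gives a guarantee that deteriorates as the process runs. After the mixing time, the process inherits the privacy of its target. The difficulty lies between them. Heller and Fetaya [18] singled out this interim region and showed that privacy of the target alone does not control it. Altschuler and Talwar [1] proved time-uniform guarantees for noisy gradient descent on convex losses, and asked whether such guarantees can survive without convexity, possibly for a modified algorithm.

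To describe the state of the art, take Langevin dynamics with a standard Gaussian prior and a $G$-Lipschitz loss in $[0,1]$. The arguments of [9, 16, 20] bound the order-$q$ Rényi divergence between the outputs on neighboring datasets, at time $t$, by

$$\frac{q\beta^2G^2}{n^2}\,\min\{t,\;Ce^{C\beta}\}.$$

The exponential is a log-Sobolev constant. Uniformly in time, this bound is informative only for $\beta=O(\log n)$. For heavy-tailed dynamics, a fractional Poincaré inequality is assumed in its place [11].

We show that for reversible dynamics no such constant is needed. The divergence is at most $450\,q\beta^2(1+\beta)/n^2$ at all times.

**Contributions:**

- We prove that if the stationary measure and the conductances of a lazy reversible chain change by a factor of at most $e^{\pm\varepsilon}$, then the law of any iterate changes by $O(\varepsilon\sqrt{1+B})$ in the sense of Gaussian differential privacy. Here $B$ is the logarithm of the warmness of the initial law (**Theorems 1 and 2**). On finite spaces we also obtain pure differential privacy.
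- We determine the worst-case time-uniform privacy of Langevin dynamics, which is of order $\beta^{3/2}/n$ (**Theorems 3 and 4**). The privacy loss vanishes uniformly over times and losses exactly when $\beta=o(n^{2/3})$. The upper bound also controls the generalization gap (**Corollary 1**), and extends to unbounded Lipschitz losses (**Theorem 5**).
- We obtain the same upper bound for a reversible $\alpha$-stable Langevin dynamics, for every $\alpha\in(0,2)$ and every measurable bounded loss (**Theorem 6**).

To our knowledge, these are the first guarantees for general non-convex losses that are at once uniform in time, of order $1/n$, and polynomial in $\beta$. The appendix contains all proofs.

## 2 Related Work

**Privacy of the last iterate:** Time-uniform bounds are known for convex losses [1] and under a log-Sobolev inequality along the flow [9]. The short-time and stationary regimes of Langevin dynamics are studied in [16]. Finite limits without convexity are obtained in [2, 8] for projected noisy gradient descent, with constants that depend on the diameter of the domain and on the noise per step or the regularity of the gradient.

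**Private MCMC:** One approach pays for each step by composition [33, 34]. Another transfers privacy from the target through a convergence bound [3, 15], or samples exactly at the price of a data-dependent running time [28]. Our bound needs no convergence and no change to the acceptance rule.

**Generalization of Langevin dynamics:** The bounds of order $1/n$ either grow with time [26] or depend on ergodicity constants that are exponential in the worst case [20]. The time-independent bounds of [12, 14] contain such constants too. The closest result in spirit is that of Harel et al. [17], who obtain a generalization gap of order $\sqrt{\beta/n}$ at all times by comparing the law of the process with the prior. That argument does not compare neighboring datasets. For the expected gap, our bound is smaller when $1\le\beta\ll\sqrt n$.

**Heavy-tailed dynamics:** For gradient dynamics with additive $\alpha$-stable noise, [30] proves $(0,O(1/n))$-privacy through ergodicity, and [11] proves Rényi bounds under a fractional Poincaré inequality. Those dynamics are not reversible. We treat a reversible counterpart, of the kind considered in [5].

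**Perturbation of Markov semigroups:** The usual time-uniform perturbation bounds scale with the mixing time [25]. For symmetric diffusions, stability of the semigroup in $L^2$ operator norm is known without mixing [7]. Such estimates are additive, and their use here would cost the $L^2$ norm of the initial density, which can be exponential in $\beta$.

Our proof uses forward and backward entropies of a conditioned process, as in Föllmer [13]. Lemma 1 is an entropic analogue of bilinear embedding theorems [6]. Bounding a time derivative, or the response to a change of conductances, by entropy production is the idea behind thermodynamic uncertainty relations [19, 27].

## 3 Notations and Background

**Notation:** All functions are measurable. We write $\lambda(f)=\int f\,d\lambda$, $\operatorname{osc}f=\sup f-\inf f$ and $\mathrm{TV}(\rho,\rho')=\sup_E|\rho(E)-\rho'(E)|$. The standard normal distribution function is $\Phi$. The letters $C,c_0$ denote positive absolute constants.

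A dataset is $S=(z_1,\dots,z_n)$, and two datasets are *neighbors* if they differ in one record. The empirical risk on a parameter space $\mathcal X$ is $L_S(x)=\frac1n\sum_i\ell(x,z_i)$. Except in Theorem 5, $\ell$ takes values in $[0,1]$. The prior $\nu$ is a probability measure that does not depend on the data, and $m_S=e^{-\beta L_S}\nu$.

### 3.1 (Fractional) Langevin Dynamics

On $\mathbb R^d$, write $\nu=e^{-R}dx$ and $V_S=R+\beta L_S$. Langevin dynamics with potential $V$, started from the prior, is

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim\nu.\tag{1}$$

We call $V$ *regular* if it is $C^2$ and the equation does not explode from any starting point. It suffices that $V$ is $C^2$ and $\nabla V$ grows at most linearly.

For $\alpha\in(0,2)$, the reversible $\alpha$-stable Langevin dynamics is described by the fractional Fokker–Planck equation

$$\partial_tp_t(x)=2c_{d,\alpha}\ \mathrm{p.v.}\!\int\frac{e^{V(y)}p_t(y)-e^{V(x)}p_t(x)}{(e^{V(x)}+e^{V(y)})\,|x-y|^{d+\alpha}}\,dy,\qquad p_0=e^{-R}.\tag{2}$$

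The constant $c_{d,\alpha}$ is chosen so that the right side equals $-(-\Delta)^{\alpha/2}p_t$ when $V$ is constant. The density $e^{-V}$ is stationary. By the solution of (2) we mean $p_t=e^{-V}e^{t\mathcal A}(e^{V-R})$, where $-\mathcal A$ is the self-adjoint operator on $L^2(e^{-V}dx)$ associated with the form

$$\mathcal E(f)=c_{d,\alpha}\iint\frac{(f(y)-f(x))^2}{(e^{V(x)}+e^{V(y)})\,|x-y|^{d+\alpha}}\,dx\,dy\tag{3}$$

on its maximal domain.

### 3.2 Reversible Samplers

A *reversible sampler* is a pair $(m,K)$, where $m$ is a non-zero finite measure on $\mathcal X$ and $K$ is a non-negative kernel with $K(x,\mathcal X)\le1$, such that the *conductance*

$$J(dx,dy)=m(dx)K(x,dy)$$

is symmetric. Its lazy chain has transition operator

$$Pf(x)=f(x)+\frac12\int\big(f(y)-f(x)\big)K(x,dy).\tag{4}$$

The operator $P$ is self-adjoint on $L^2(m)$. Running it for $T$ steps is the same as running the non-lazy chain for a $\mathrm{Binomial}(T,1/2)$ number of steps.

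### 3.3 Gaussian Differential Privacy

For probability measures $\rho,\rho'$, let

$$\mathsf G(\rho,\rho')=\sup_f\big|\Phi^{-1}(\rho(f))-\Phi^{-1}(\rho'(f))\big|,$$

where $f$ ranges over functions with values in a compact subset of $(0,1)$. An algorithm is $\mu$-Gaussian differentially private ($\mu$-GDP) if $\mathsf G\le\mu$ for its output laws on any two neighbors.

The inequality $\mathsf G\le\mu$ gives $\mathrm{TV}\le\mu/\sqrt{2\pi}$. It also bounds the Rényi divergence of every order $q>1$ by $q\mu^2/2$, and implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\,\delta)$-differential privacy [10]. Throughout, one iterate is released, at a time that does not depend on the data.

## 4 Privacy at Every Time

We compare two reversible samplers $(m_0,K_0)$ and $(m_1,K_1)$, with lazy chains $P_0$ and $P_1$, started from the same law $\nu$. The first assumption says that their stationary measures and conductances agree up to a factor $e^{\pm\varepsilon}$.

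**Assumption 1.** There are a function $a$ on $\mathcal X$ and a symmetric function $c$ on $\mathcal X^2$, with $|a|\le\varepsilon$ and $|c|\le\varepsilon$, such that

$$m_1=e^am_0,\qquad K_1(x,dy)=e^{c(x,y)-a(x)}K_0(x,dy).$$

**Assumption 2.** We have $\nu=hm_0$ for a positive function $h$ with $\operatorname{osc}\log h\le B$ and $\operatorname{osc}\log(e^{-a}h)\le B$.

For neighbors $S,S'$, take $m_0=m_S$ and $m_1=m_{S'}$. Then $h=e^{\beta L_S}$, so Assumption 2 holds with $B=\beta$. The standard samplers satisfy Assumption 1.

**Proposition 1.** *For the targets $m_S,m_{S'}$, Assumption 1 holds for*

1. *Metropolis–Hastings with any data-independent proposal density, with $\varepsilon=\beta/n$;*
2. *the random-scan Gibbs sampler, with $\varepsilon=3\beta/n$;*
3. *the Metropolis-adjusted Langevin algorithm with step size $\eta$, a uniform prior on a set of diameter $D$ and a differentiable loss with $|\nabla\ell|\le G$, with $\varepsilon=\frac\beta n(1+GD+\eta\beta G^2)$.*

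### 4.1 Privacy of Reversible Markov Chains

**Theorem 1.** *Under Assumptions 1 and 2, for every integer $T\ge0$,*

$$\mathsf G(\nu P_0^T,\nu P_1^T)\le30\,\varepsilon\sqrt{1+B}.$$

The chains need not even be irreducible.

The proof differentiates the probability of an event along a path between the two samplers. Composition would bound the contribution of each step separately. We instead use reversibility to write the effect of the conductances as a sum of products of two increments, one of the forward density and one of the backward test function. The squared increments sum to entropies, which are bounded independently of $T$.

Changing the stationary measure at fixed conductances is a local change of clock. Its effect is a sum of $T$ time derivatives. After a summation by parts, the same entropy estimate bounds each of them by $O(1/T)$.

The argument also handles one-sided warm starts, such as a fixed starting state in a finite space, and gives pure privacy on finite spaces.

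**Theorem 2.** *Let Assumption 1 hold and let $T\ge0$.*

*(a) Suppose $\nu\le e^Bm_i/m_i(\mathcal X)$ for $i=0,1$. Then, for every $\delta\in(0,1)$ and every event $E$,*

$$\nu P_1^T(E)\le e^{\varepsilon'}\big(\nu P_0^T(E)+\delta\big),\qquad\varepsilon'=15\,\varepsilon\sqrt{\log(2/\delta)\,\big(B+\log(2/\delta)\big)}.$$

*(b) Suppose $\mathcal X$ is finite, $\nu_{\min}=\min_y\nu(y)>0$, and Assumption 2 holds. Then*

$$\max_y\left|\log\frac{\nu P_1^T(y)}{\nu P_0^T(y)}\right|\le15\,\varepsilon\sqrt{(1+B)\big(B+\log(2/\nu_{\min})\big)}.$$

**Remark.** Reversibility cannot be dropped. On $\mathbb Z/N\mathbb Z$, let $K_0$ be the shift by one and $K_1=e^{-\varepsilon}K_0$. Both lazy chains preserve the uniform law. Start from the density $1+\frac12\cos(2\pi x/N)$ and take $T=\lfloor N/(1-e^{-\varepsilon})\rfloor$. The mean displacements differ by $N/2+O(1)$, and their standard deviations are $o(N)$. So the total variation distance tends to $1/\pi$ as $N\to\infty$, for every $\varepsilon>0$.

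### 4.2 Privacy of Langevin Dynamics

The bound in Theorem 1 does not depend on the number of steps, so it passes to continuous-time limits. For potentials on $\mathbb R^d$, the assumptions take the following form.

**Assumption 3.** We have $|V_1-V_0|\le\varepsilon$ and $\operatorname{osc}(V_i-R)\le B$ for $i=0,1$.

**Theorem 3.** *Let $V_0,V_1$ be regular potentials satisfying Assumption 3, and let $p_t^0,p_t^1$ be the corresponding laws of (1). Then*

$$\sup_{t\ge0}\mathsf G(p_t^0,p_t^1)\le30\,\varepsilon\sqrt{1+B}.$$

*In particular, if the potentials $V_S$ are regular, releasing $X_t$ is $30\beta\sqrt{1+\beta}/n$-GDP for every $t$.*

Write $p_t^S$ for the law of $X_t$ under $V_S$.

**Corollary 1.** *Suppose the potentials $V_S$ are regular and the records are i.i.d. Let $L(x)=\mathbb E\,\ell(x,z)$. Then*

$$\sup_{t\ge0}\big|\mathbb E[L(X_t)-L_S(X_t)]\big|\le\frac{12\,\beta\sqrt{1+\beta}}n.$$

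Theorem 3 exceeds the stationary guarantee by a factor of order $\sqrt\beta$. The next result shows that this factor is necessary.

**Theorem 4.** *There are absolute constants $\beta_0,c_0>0$ with the following property. Let $d=1$, $\nu=\mathcal N(0,1)$, $\beta\ge\beta_0$ and $n\ge2$. There are a smooth loss with values in $[0,1]$ and bounded derivatives, neighbors $S,S'$, and a time $t$ such that*

$$\mathrm{TV}(p_t^S,p_t^{S'})\ge c_0\min\{1,\beta^{3/2}/n\}.$$

In the example, the process travels about $\sqrt\beta$ standard deviations across many narrow barriers. One record changes their height, and hence the logarithm of the speed, by order $\beta/n$.

**Remark.** Theorem 3 is proved by approximating (1) weakly with lazy reversible chains. Total variation is lower semicontinuous under weak convergence, so Theorem 4 shows that the factor $\sqrt B$ in Theorem 1 is also optimal.

A truncation argument extends Theorem 3 to unbounded Lipschitz losses with weight decay.

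**Theorem 5.** *Let $\nu=\mathcal N(0,I_d)$, and let each $\ell(\cdot,z)$ be $C^2$ and $G$-Lipschitz. For $\delta\in(0,1)$, put $\kappa=\beta G$ and $r=1+\kappa+\sqrt{\log(1/\delta)}$. For all neighbors $S,S'$ and all $t\ge0$, there are probability measures $\rho,\rho'$ with*

$$\mathrm{TV}(p_t^S,\rho)\le\delta,\qquad\mathrm{TV}(p_t^{S'},\rho')\le\delta,\qquad\mathsf G(\rho,\rho')\le\mu:=\frac{C\kappa r\sqrt{1+\kappa r}}n.$$

Hence $X_t$ is $(\varepsilon_0,(2+e^{\varepsilon_0})\delta)$-differentially private, with $\varepsilon_0=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$. For $\kappa\ge1+\sqrt{\log(1/\delta)}$, we have $\mu=O(\kappa^3/n)$ in every dimension.

### 4.3 Privacy of Fractional Langevin Dynamics

Theorem 1 places no restriction on the size of the jumps, so heavy tails cost nothing.

**Theorem 6.** *Let $\alpha\in(0,2)$, let $V_0,V_1$ be measurable potentials satisfying Assumption 3, and let $p_t^0,p_t^1$ be the corresponding solutions of (2). Then*

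$$\sup_{t\ge0}\mathsf G(p_t^0,p_t^1)\le30\,\varepsilon\sqrt{1+B}.$$

*In particular, this dynamics is $30\beta\sqrt{1+\beta}/n$-GDP at every time, for every loss with values in $[0,1]$.*

## 5 Conclusion

We showed that a lazy reversible sampler for the exponential mechanism, started from the prior, is private at every time. For Langevin dynamics, the worst-case price of stopping before convergence is a factor of order $\sqrt\beta$ in the privacy parameter. No functional inequality is needed, for either Brownian or $\alpha$-stable noise.

The results do not cover non-reversible algorithms, such as unadjusted noisy gradient descent with a fixed step size, its clipped and minibatch variants, or gradient flow with additive stable noise. It would be interesting to know how much irreversibility the bound can tolerate.

# Appendix

## A Reversible Markov Chains

### A.1 Useful Results

Fix a reversible sampler $(m,K)$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(m)$, and write $\bar\nabla f(x,y)=f(y)-f(x)$. Symmetry of $J$ gives

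$$\langle g,(I-P)f\rangle=\frac14\iint\bar\nabla g\,\bar\nabla f\,dJ.\tag{5}$$

Let $\phi(u)=u\log u$, with $\phi(0)=0$. For a probability measure $\lambda$, let $\operatorname{Ent}_\lambda f=\lambda(\phi(f))-\phi(\lambda(f))\ge0$. For bounded $f,g\ge0$ and $N\ge1$, define

$$H_N(g,f)=\big\langle g,\;P^N\phi(f)-\phi(P^Nf)\big\rangle=\int g(x)\operatorname{Ent}_{P^N(x,\cdot)}(f)\,m(dx).$$

This is non-negative and linear in $g$. Telescoping the terms $P^k\phi(P^{N-k}f)$ and using self-adjointness gives

$$H_N(g,f)=\sum_{k=0}^{N-1}H_1(P^kg,P^{N-1-k}f).\tag{6}$$

All summands are non-negative, so

$$H_N(P^ig,P^jf)\le H_{N+i+j}(g,f)\qquad(i,j\ge0).\tag{7}$$

**Lemma 1 (Bilinear entropy estimate).** *For bounded $f,g\ge0$ and $N\ge1$,*

$$\frac14\sum_{k=0}^{N-1}\iint|\bar\nabla P^kg|\,|\bar\nabla P^{N-1-k}f|\,dJ\le4\sqrt{H_N(g,f)\,H_N(f,g)}.$$

*Proof.* By (6), applied in both orders, and the Cauchy–Schwarz inequality, it suffices to treat $N=1$.

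For a probability measure $\lambda$ with $\lambda(f)>0$, Jensen's inequality under $f\lambda/\lambda(f)$ gives

$$\frac{\operatorname{Ent}_\lambda f}{\lambda(f)}\ge-\log\frac{\lambda(\sqrt f)^2}{\lambda(f)}\ge1-\frac{\lambda(\sqrt f)^2}{\lambda(f)}.$$

Thus $\operatorname{Ent}_\lambda f\ge\frac12\iint(\bar\nabla\sqrt f)^2\,d\lambda\,d\lambda$, and this is trivial when $\lambda(f)=0$.

Take $\lambda=P(x,\cdot)\ge\frac12\delta_x+\frac12K(x,\cdot)$ and keep the two cross terms of the product measure. We obtain

$$\operatorname{Ent}_{P(x,\cdot)}f\ge\frac14\int\big(\bar\nabla\sqrt f(x,y)\big)^2K(x,dy).$$

Write $\Sigma g(x,y)=g(x)+g(y)$. Integrating against $gm$ and using the symmetry of $J$ gives

$$\iint\Sigma g\,(\bar\nabla\sqrt f)^2\,dJ\le8H_1(g,f).$$

The same holds with $f$ and $g$ exchanged. Since $|\bar\nabla g|\le\sqrt{2\Sigma g}\,|\bar\nabla\sqrt g|$, and likewise for $f$,

$$|\bar\nabla g|\,|\bar\nabla f|\le2\Big(\sqrt{\Sigma g}\,|\bar\nabla\sqrt f|\Big)\Big(\sqrt{\Sigma f}\,|\bar\nabla\sqrt g|\Big).$$

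The Cauchy–Schwarz inequality in $L^2(J)$ gives the claim, with constant $\frac14\cdot2\cdot8=4$. ∎

**Lemma 2 (Time derivative).** *For bounded $f,g\ge0$, any function $w$ with $|w|\le1$, and $N\ge1$,*

$$\big|\langle wg,(I-P)P^{N-1}f\rangle\big|\le\frac4N\sqrt{H_N(g,f)\Big(H_N(f,g)+\langle g,P^Nf\rangle\log2\Big)}.$$

*Proof.* Put $g_\pm=\frac{1\pm w}2\,g\ge0$, so that $g_++g_-=g$ and $g_+-g_-=wg$. By self-adjointness,

$$N\langle g_\pm,(I-P)P^{N-1}f\rangle=\sum_{k=0}^{N-1}\langle P^kg_\pm,(I-P)P^{N-1-k}f\rangle.$$

By (5) and Lemma 1, the absolute value is at most $4\sqrt{H_N(g_\pm,f)H_N(f,g_\pm)}$. Add the two bounds. Cauchy–Schwarz and linearity of $H_N$ in its first argument give

$$N\big|\langle wg,(I-P)P^{N-1}f\rangle\big|\le4\sqrt{H_N(g,f)\big(H_N(f,g_+)+H_N(f,g_-)\big)}.$$

For $u,v\ge0$ we have

$$\phi(u+v)-(u+v)\log2\le\phi(u)+\phi(v)\le\phi(u+v).$$

Hence $\operatorname{Ent}_\lambda g_++\operatorname{Ent}_\lambda g_-\le\operatorname{Ent}_\lambda g+\lambda(g)\log2$. Take $\lambda=P^N(x,\cdot)$ and integrate against $fm$ to conclude. ∎

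**Lemma 3.** *For $0<u\le1/2$, we have $u\sqrt{\log(2/u)}\le2\,\Phi'(\Phi^{-1}(u))$.*

*Proof.* Write $u=\Phi(-x)$ with $x\ge0$. The Gaussian hazard rate $\zeta(x)=\Phi'(x)/\Phi(-x)$ is increasing and satisfies $\zeta(x)\ge\max\{x,\sqrt{2/\pi}\}$. Therefore

$$\log(2/u)=\log4+\int_0^x\zeta\le\Big(\frac\pi2\log4+1\Big)\zeta(x)^2\le4\zeta(x)^2.$$

Take square roots and multiply by $u$. ∎

### A.2 Derivative along a Path of Samplers

Let Assumption 1 hold with $\varepsilon>0$, the case $\varepsilon=0$ being trivial. For $\theta\in[0,1]$, set

$$m_\theta=e^{\theta a}m_0,\qquad K_\theta(x,dy)=e^{\theta(c(x,y)-a(x))}K_0(x,dy).$$

Hölder's inequality gives $K_\theta(x,\mathcal X)\le K_0(x,\mathcal X)^{1-\theta}K_1(x,\mathcal X)^\theta\le1$. The conductance $e^{\theta c}J_0$ is symmetric. So $(m_\theta,K_\theta)$ is a reversible sampler. Its lazy chain $P_\theta$ is continuously differentiable in $\theta$, in the operator norm on bounded functions.

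Suppose $\nu=hm_0$ with $h\ge0$ bounded. Then $\nu=h^\theta m_\theta$, where we write $h^\theta:=e^{-\theta a}h$. Fix $T\ge1$ and $f:\mathcal X\to[0,1]$, and put

$$F(\theta)=\nu(P_\theta^Tf).$$

**Lemma 4.** *Whenever $F=F(\theta)>0$,*

$$|F'(\theta)|\le15\,\varepsilon\sqrt{F\log(2/F)\,\big(H_T(f,h^\theta)+F\log2\big)},$$

*where $H_T$ is computed for $(m_\theta,K_\theta)$.*

*Proof.* Fix $\theta$ and drop it from the notation. Put $h_k=P^kh$ and $f_k=P^kf$. Then $\nu P^k=h_km$ and $\langle h_k,f_{T-k}\rangle=F$ for $0\le k\le T$. Let

$$\Lambda=\sqrt{\big(H_T(h,f)+F\log2\big)\big(H_T(f,h)+F\log2\big)}.$$

Differentiating (4) gives

$$\dot Pu(x)=\frac12\int\bar\nabla u(x,y)\,c(x,y)\,K(x,dy)+a(x)(I-P)u(x).$$

By the product rule, $F'=\sum_{k<T}\langle h_k,\dot Pf_{T-1-k}\rangle$. Using the symmetry of $cJ$, we write this as $F'=I_c+I_a$, where

$$I_c=-\frac14\sum_{k=0}^{T-1}\iint c\,\bar\nabla h_k\,\bar\nabla f_{T-1-k}\,dJ,\qquad I_a=\sum_{k=0}^{T-1}A_k,\qquad A_k=\langle ah_k,(I-P)f_{T-1-k}\rangle.$$

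Lemma 1 gives $|I_c|\le4\varepsilon\Lambda$.

To bound $I_a$, introduce

$$\tilde A_k=\langle af_{T-1-k},(I-P)h_k\rangle,\qquad\Gamma_k=\langle ah_k,f_{T-k}\rangle.$$

Expanding the definitions shows that

$$A_k=\tilde A_k+\Gamma_{k+1}-\Gamma_k,\qquad|\Gamma_k|\le\varepsilon F.$$

Apply Lemma 2 with $w=a/\varepsilon$, first to the pair $(h_k,f)$ with $N=T-k$, and then to the pair $(f_{T-1-k},h)$ with $N=k+1$. In both cases (7) bounds the entropies by those over the full horizon. Therefore

$$|A_k|\le\frac{4\varepsilon\Lambda}{T-k},\qquad|\tilde A_k|\le\frac{4\varepsilon\Lambda}{k+1}.$$

With $M=\lfloor T/2\rfloor$,

$$I_a=\sum_{k<M}A_k+\sum_{k=M}^{T-1}\tilde A_k+\Gamma_T-\Gamma_M.$$

The two sums contain $T$ terms in total, and each has a denominator of at least $T/2$. So $|I_a|\le8\varepsilon\Lambda+2\varepsilon F$. Since $\Lambda\ge F\log2$, we have $2F\le3\Lambda$. Hence $|F'|\le15\varepsilon\Lambda$.

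Finally, $\phi(f)\le0$, so Jensen's inequality gives

$$H_T(h,f)\le-\nu(\phi(P^Tf))\le F\log(1/F).$$

Substituting this into $\Lambda$ proves the lemma. ∎

To bound the remaining entropy, note that $\phi(h)\le h\log\sup h$. Still omitting $\theta$, this gives

$$H_T(f,h)\le\int f\,P^Th\,\log\frac{\sup h}{P^Th}\,dm,\tag{8}$$

where the integrand is zero when $P^Th=0$.

### A.3 Final Privacy Bounds (Proofs of Theorems 1 and 2)

The case $T=0$ is trivial, so let $T\ge1$.

*Proof of Theorem 1.* The function $\log h^\theta$ is a convex combination of $\log h$ and $\log(e^{-a}h)$, so its oscillation is at most $B$. Since $P_\theta^Th^\theta\ge\inf h^\theta$, inequality (8) gives $H_T(f,h^\theta)\le BF$. By Lemma 4,

$$|F'|\le15\,\varepsilon F\sqrt{(1+B)\log(2/F)}.\tag{9}$$

Let $f$ take values in a compact subset of $(0,1)$. Where $F\le1/2$, inequality (9) and Lemma 3 give

$$\Big|\frac d{d\theta}\Phi^{-1}(F(\theta))\Big|\le30\,\varepsilon\sqrt{1+B}.$$

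Where $F>1/2$, apply the same argument to $1-f$. Integrating over $\theta\in[0,1]$ proves the theorem. ∎

*Proof of Theorem 2.* (a) After setting $h$ to zero on a null set, we have $h\le e^B/m_0(\mathcal X)$ and $e^{-a}h\le e^B/m_1(\mathcal X)$ everywhere. Hölder's inequality gives $m_\theta(\mathcal X)\le m_0(\mathcal X)^{1-\theta}m_1(\mathcal X)^\theta$. Hence $m_\theta(\mathcal X)\sup h^\theta\le e^B$.

Apply Jensen's inequality in (8), under the probability measure $f\,(P_\theta^Th^\theta)\,m_\theta/F$. This gives

$$H_T(f,h^\theta)\le F\log\frac{m_\theta(f)\sup h^\theta}F\le F\big(B+\log(1/F)\big).$$

By Lemma 4, $|F'|\le\varepsilon'F$ wherever $F\ge\delta$. So $\theta\mapsto\log\max\{F(\theta),\delta\}$ is $\varepsilon'$-Lipschitz. Take $f=\mathbf 1_E$.

(b) Take $f=\mathbf 1_{\{y\}}$. For every $\theta$,

$$F(\theta)=P_\theta^Th^\theta(y)\,m_\theta(y)\ge e^{-B}h^\theta(y)\,m_\theta(y)\ge e^{-B}\nu_{\min}.$$

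Insert this into the logarithm in (9), divide by $F$, and integrate over $\theta$. ∎

### A.4 Proof of Proposition 1

In all cases $a=\beta(L_S-L_{S'})$, so $|a|\le\beta/n$. We identify measures with their densities. We take $c$ to be the logarithm of the ratio of the two conductances, and zero where both vanish.

1. For a proposal density $Q$, the conductance is $\min\{m_S(x)Q(x,y),\,m_S(y)Q(y,x)\}$. Each argument of the minimum changes by a factor of at most $e^{\pm\beta/n}$.

2. Moves with $y=x$ do not contribute to (4), so remove them from $K$. If $x$ and $y$ differ only in coordinate $i$, the conductance is a data-independent multiple of $m_S(x)m_S(y)/\int m_S(x)\,dx_i$. Each of the three factors changes by at most $e^{\pm\beta/n}$.

3. The conductance is as in the first case, with $Q_S(x,y)\propto\exp(-|y-x+\eta v|^2/(4\eta))$ and $v=\beta\nabla L_S(x)$. For $x,y$ in the domain and $|v|\le\beta G$, the gradient of the exponent in $v$ has norm at most $(D+\eta\beta G)/2$. Replacing a record changes $v$ by at most $2\beta G/n$. So $\log Q_S$ changes by at most $\beta G(D+\eta\beta G)/n$. ∎

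## B Langevin Dynamics

### B.1 Useful Results

**Lemma 5.** *The inequality $\mathsf G(\rho,\rho')\le\mu$ is preserved under mixtures that use the same weights for both arguments. On $\mathbb R^d$, it is also preserved under weak limits.*

*Proof.* Let $\psi(u)=\Phi(\Phi^{-1}(u)+\mu)$, extended continuously to $[0,1]$. The inequality says that $\rho'(f)\le\psi(\rho(f))$ for all $f$ with values in $[0,1]$, and likewise with $\rho,\rho'$ exchanged.

The derivative $\psi'(u)=\exp(-\mu\Phi^{-1}(u)-\mu^2/2)$ is non-increasing. So $\psi$ is concave, and Jensen's inequality handles mixtures. Under weak limits, the inequalities persist for continuous $f$. They extend to measurable $f$ by approximation in $L^1(\rho+\rho')$. ∎

The next lemma is the classical homogenization formula of Lifson and Jackson [21]. We include a proof by the time-change method of Stone [31]. Put

$$\gamma(A)=\log\frac1{2\pi}\int_0^{2\pi}e^{A\cos u}\,du.$$

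This function is even and strictly convex.

**Lemma 6.** *Let $\bar V\ge0$ be smooth on $\mathbb R$, with $\bar V''$ bounded, and let $A\ge0$. Let $Y$ and $X^\omega$ solve (1) with potentials $\bar V$ and $V_\omega(x)=\bar V(x)+A\cos(\omega x)$. For every $t$, as $\omega\to\infty$, $X_t^\omega$ converges in law to $Y_{e^{-2\gamma(A)}t}$.*

*Proof.* It suffices to fix the starting point $x$. Let $s_\omega(y)=\int_x^ye^{V_\omega}$. Then $s_\omega(X^\omega)$ is a local martingale with quadratic variation $2e^{2V_\omega(X_t^\omega)}dt$.

Let $\mathsf B$ be a standard Brownian motion with local time $\mathsf L_u(\cdot)$. By time change and the occupation formula, $X_t^\omega$ has the law of $s_\omega^{-1}(\mathsf B_{\tau_\omega(t)})$, where $\tau_\omega$ is the inverse of

$$\mathsf C_\omega(u)=\frac12\int\mathsf L_u(s_\omega(y))\,e^{-V_\omega(y)}\,dy.$$

By periodic averaging, $s_\omega$ converges locally uniformly to $s(y)=e^{\gamma(A)}\int_x^ye^{\bar V}$. Likewise, $e^{-V_\omega}dy$ converges to $e^{\gamma(A)}e^{-\bar V}dy$ against continuous compactly supported functions. The function $\mathsf L_u$ is continuous with compact support, and $s_\omega'\ge e^{-A}$. Hence, almost surely, for every $u$,

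$$\mathsf C_\omega(u)\to\mathsf C(u)=\frac{e^{\gamma(A)}}2\int\mathsf L_u(s(y))\,e^{-\bar V(y)}\,dy.$$

The limit is continuous, strictly increasing and unbounded, so the inverses converge. Thus $s_\omega^{-1}(\mathsf B_{\tau_\omega(t)})\to s^{-1}(\mathsf B_{\mathsf C^{-1}(t)})$. The right side is the same representation for $Y_{e^{-2\gamma(A)}t}$, with scale function $s$. ∎

**Lemma 7.** *Let $\nu=\mathcal N(0,I_d)$, and let $dZ_t=-Z_t\,dt+\sqrt2\,dW_t$ with $Z_0\sim\nu$. If $\varphi$ is $C^2$ and 1-Lipschitz, with $\nu(\varphi)=0$, then*

$$\mathbb P\Big(\sup_{t\le t_0}|\varphi(Z_t)|\ge u\Big)\le C(1+t_0)e^{-c_0u^2}.$$

*Proof.* We use the forward-backward decomposition of [23]. Let $M$ and $\hat M$ be the martingale parts of $\varphi(Z_t)$ and $\varphi(Z_{1-t})$ on $[0,1]$. By reversibility they have the same law, and their quadratic variations are at most $2t$. The drift terms cancel in the identity

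$$2\big(\varphi(Z_t)-\varphi(Z_0)\big)=M_t-(\hat M_1-\hat M_{1-t}).$$

Gaussian concentration for $\varphi(Z_0)$ and the exponential martingale inequality prove the claim on $[0,1]$. Stationarity and a union bound over unit intervals finish the proof. ∎

### B.2 Upper Bound (Proofs of Theorem 3 and Corollary 1)

*Proof of Theorem 3.* For $V\in\{V_0,V_1\}$ and $\eta>0$, take $m=e^{-V}dx$ and

$$K^\eta(x,dy)=\frac1{1+e^{V(y)-V(x)}}\cdot\frac1{2d}\sum_{i=1}^d\big(\delta_{x+\eta e_i}+\delta_{x-\eta e_i}\big)(dy).$$

The conductance is $(e^{V(x)}+e^{V(y)})^{-1}$ times a symmetric measure that does not depend on $V$. So Assumption 3 implies Assumptions 1 and 2, with the same $\varepsilon$ and $B$ for every $\eta$. Theorem 1 applies to the two lazy chains.

We use the diffusion approximation theorem [32, Theorem 11.2.3]. Suppose that a chain with time step $\tau\to0$ has jumps tending uniformly to zero. Suppose also that the first and second moments of a step, divided by $\tau$, converge locally uniformly to continuous coefficients whose martingale problem is well posed. Then, from each starting point, the interpolated chain converges weakly to the corresponding diffusion.

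Put $\tau=\eta^2/(8d)$. Since $(1+e^u)^{-1}=\frac12-\frac u4+O(u^2)$, a step of our lazy chain has mean $-\tau\nabla V(x)+o(\tau)$ and second moment $2\tau I+o(\tau)$, locally uniformly. Its length is at most $\eta$. The martingale problem is well posed because $V$ is regular.

After integrating over the starting point, the law at step $\lfloor t/\tau\rfloor$ converges weakly to the law of $X_t$. Lemma 5 gives the bound. For $V_S$ and $V_{S'}$, take $\varepsilon=\beta/n$ and $B=\beta$. ∎

*Proof of Corollary 1.* Let $S^i$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. Exchanging $z_i$ and $z_i'$, as in [4], gives

$$\mathbb E[L(X_t)-L_S(X_t)]=\frac1n\sum_{i=1}^n\mathbb E\Big[p_t^S\big(\ell(\cdot,z_i')\big)-p_t^{S^i}\big(\ell(\cdot,z_i')\big)\Big].$$

Each difference is at most $\mathrm{TV}(p_t^S,p_t^{S^i})$ in absolute value. Apply Theorem 3 and $30/\sqrt{2\pi}<12$. ∎

### B.3 Lower Bound (Proof of Theorem 4)

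**The construction.** Put $b=\sqrt{\beta/24}$. Choose a smooth $g:\mathbb R\to[0,\beta/2]$ with compactly supported derivative, such that $g(x)=\beta/4-bx$ on $[-3b,3b]$. For $z\in\{0,1\}$, define

$$\ell(x,z)=\frac{g(x)}\beta+\frac z4\big(1+\cos(\omega x)\big)\in[0,1].$$

Let $S$ consist of $n$ ones, and obtain $S'$ by replacing one of them with zero. Put $\bar V(x)=x^2/2+g(x)$. Up to additive constants, the two potentials are $\bar V+A\cos(\omega x)$ and $\bar V+A'\cos(\omega x)$, where

$$A=\beta/4,\qquad A'=(1-1/n)\beta/4.$$

For $\beta\ge8$ we have $A'\ge1$. By convexity of $\gamma$, the ratio of limiting speeds $v=e^{2\gamma(A)-2\gamma(A')}$ satisfies

$$\log v\ge\gamma'(1)\,\frac\beta{2n}>0.\tag{10}$$

**The limiting process.** Let $Y$ solve (1) with potential $\bar V$, and let $\rho_s$ be the law of $Y_s$. Let $Z$ be the stationary Ornstein–Uhlenbeck process with the same initial point and Brownian motion. On the event $\sup_{s\le1}|Z_s|<2b$, pathwise uniqueness gives

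$$Y_s=Z_s+b(1-e^{-s})\qquad(0\le s\le1).$$

Choose $\beta_0\ge8$ so that this event has probability at least $0.95$ and $b\ge4e$.

If $0\le s\le1-2e/b$, the means of the right side at times $s$ and $1$ differ by at least $b(1-s)/e\ge2$. Both variances equal one, so

$$\mathrm{TV}(\rho_s,\rho_1)\ge2\Phi(1)-1-0.1>\frac12.$$

Let $k=\lceil4e/(b\log v)\rceil$. Since $2e/b\le1/2$, we have $v^{-k}\le e^{-4e/b}\le1-2e/b$. By the triangle inequality, some $j\in\{1,\dots,k\}$ satisfies

$$\mathrm{TV}(\rho_{v^{-j}},\rho_{v^{1-j}})\ge\frac1{2k}.$$

**Conclusion.** Take $t=e^{2\gamma(A)}v^{-j}$. By Lemma 6, $p_t^S$ and $p_t^{S'}$ converge weakly to $\rho_{v^{-j}}$ and $\rho_{v^{1-j}}$ as $\omega\to\infty$. By lower semicontinuity of total variation, some finite $\omega$ gives

$$\mathrm{TV}(p_t^S,p_t^{S'})\ge\frac1{4k}.$$

By (10), $k\le1+Cn/\beta^{3/2}$, which proves the theorem. ∎

### B.4 Lipschitz Losses (Proof of Theorem 5)

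Assume $\kappa>0$. Drive the two Langevin processes $X,X'$ and the process $Z$ of Lemma 7 with the same initial point and Brownian motion. Variation of constants gives, for all $t$,

$$|X_t-Z_t|\le\kappa,\qquad|X_t'-Z_t|\le\kappa.\tag{11}$$

**Reduction to a finite horizon.** Put $t_0=4e^{\kappa^2}/\delta$, and let $t\ge t_0$. By (11), the laws $p^S_{t-t_0}$ and $\nu$ have a coupling at distance at most $\kappa$. From this coupling, run two copies of the dynamics with the reflection coupling [22].

Until they meet, their distance is dominated by the solution of $d\xi_s=(2\kappa-\xi_s)\,ds+2\sqrt2\,d\mathsf B_s$ with $\xi_0=\kappa$. The mean time for $\xi$ to hit zero is

$$\frac14\int_0^\kappa e^{(y-2\kappa)^2/8}\int_y^\infty e^{-(u-2\kappa)^2/8}\,du\,dy\le2\kappa e^{\kappa^2/2}\le2e^{\kappa^2}.$$

Markov's inequality gives $\mathrm{TV}(p_t^S,p_{t_0}^S)\le\delta/2$, and the same holds for $S'$. It remains to prove the theorem for $t\le t_0$, with total variation errors $\delta/2$.

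**Truncation.** Let $U$ and $U'$ be the functions $\beta L_S$ and $\beta(L_{S'}-L_S)$, centered under $\nu$. Their Lipschitz constants are at most $\kappa$ and $2\kappa/n$. Put $M=C_1\kappa r$, with $C_1\ge2$ a sufficiently large absolute constant. Since $\log((1+t_0)/\delta)\le Cr^2$, Lemma 7 shows that, with probability at least $1-\delta/2$,

$$|U(Z_t)|<M/2\quad\text{and}\quad|U'(Z_t)|<M/n\qquad\text{for all }t\le t_0.$$

We have $\kappa^2\le M/2$. So on this event, by (11), both $X$ and $X'$ stay in the open set

$$\mathcal O=\{|U|<M,\ |U'|<2M/n\}$$

up to time $t_0$.

Take a smooth $\chi$ with bounded derivative, $|\chi|\le2$, and $\chi(u)=u$ on $[-1,1]$. Define

$$V_0=R+M\chi(U/M),\qquad V_1=V_0+\frac{2M}n\,\chi\Big(\frac{nU'}{2M}\Big).$$

These potentials are regular, and their gradients agree on $\mathcal O$ with those of $V_S$ and $V_{S'}$. By pathwise uniqueness, their time-$t$ laws $\rho,\rho'$ are within $\delta/2$ of $p_t^S,p_t^{S'}$ in total variation. They satisfy Assumption 3 with $\varepsilon=4M/n$ and $B=12M$. Theorem 3 gives

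$$\mathsf G(\rho,\rho')\le\frac{120M\sqrt{1+12M}}n\le\frac{C\kappa r\sqrt{1+\kappa r}}n.$$

This completes the proof. ∎

## C Fractional Langevin Dynamics (Proof of Theorem 6)

For $\eta>0$, let $\lambda_\eta=2c_{d,\alpha}\int_{|z|>\eta}|z|^{-d-\alpha}dz$. For $V\in\{V_0,V_1\}$, take $m=e^{-V}dx$ and

$$K^\eta(x,dy)=\frac{2c_{d,\alpha}}{\lambda_\eta}\cdot\frac{\mathbf 1_{\{|x-y|>\eta\}}}{(1+e^{V(y)-V(x)})\,|x-y|^{d+\alpha}}\,dy.$$

Then $K^\eta(x,\mathbb R^d)\le1$. The conductance is again $(e^{V(x)}+e^{V(y)})^{-1}$ times a fixed symmetric measure. So Assumptions 1 and 2 hold with the given $\varepsilon$ and $B$.

Let $P^\eta$ be the lazy chain and put $\mathcal A_\eta=2\lambda_\eta(P^\eta-I)$. The operator $e^{t\mathcal A_\eta}$ is a mixture of powers of $P^\eta$ with $\mathrm{Poisson}(2\lambda_\eta t)$ weights, which do not depend on $V$. By Theorem 1 and Lemma 5, the two laws $\nu e^{t\mathcal A_\eta}$ satisfy $\mathsf G\le30\varepsilon\sqrt{1+B}$.

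By (5), the quadratic form of $-\mathcal A_\eta$ is (3) restricted to $|x-y|>\eta$. These bounded forms increase to $\mathcal E$ as $\eta\downarrow0$. Since $(e^{V(x)}+e^{V(y)})^{-1}\le e^{-V(x)}$, the domain of $\mathcal E$ contains all bounded Lipschitz functions. It is therefore dense in $L^2(m)$.

We now use the monotone convergence theorem for forms [29]: a densely defined increasing limit of closed non-negative forms is closed, and the associated operators converge in the strong resolvent sense. Their semigroups then converge strongly.

Apply this to the bounded function $e^{V-R}$. We obtain $e^{t\mathcal A_\eta}(e^{V-R})\to e^{t\mathcal A}(e^{V-R})$ in $L^2(m)$, and hence in $L^1(m)$. Thus $\nu e^{t\mathcal A_\eta}$ converges in total variation to the solution of (2). Lemma 5 gives the bound, and the final statement follows with $\varepsilon=\beta/n$ and $B=\beta$. ∎
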